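# Worst-Case Stopping Times of Adaptive Sequential Kriging with Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sequential kriging (ASK) repeatedly adds the design point that most reduces the integrated mean squared error, until a target $\varepsilon$ is met. Wang and Hu (2018) proved that it terminates. We study how long it can take on problems that a fixed number of well-placed points would solve. We assume a box, a known Gaussian correlation, a known constant noise variance, and no gradient estimators. On an interval, the worst-case number of points has exact order $\log\log(1/\varepsilon)$, already for problems that seven points solve. On a square, for problems that nine points solve, it lies between constant multiples of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. Sampling where the mean squared error is largest needs only a bounded number of points on all these problems. The worst case is over the correlation parameter and the initial design. Our initial design is nearly equispaced on the interval and clustered on the square.

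**Keywords:** simulation • stochastic kriging • sequential sampling • lower bounds

## 1. Introduction

When a stochastic simulation is expensive, its response surface is often replaced by a metamodel fitted at a few design points. Stochastic kriging (Ankenman et al. 2010) supplies such a metamodel together with its mean squared error (MSE). The MSE can be used both to place the next design point and to decide when to stop.

Wang and Hu (2018) showed that, with known parameters, a new design point never increases the MSE. On this property they built adaptive sequential kriging (ASK). The procedure selects the point that minimizes the resulting integrated MSE (IMSE) and replicates there until the averaged noise variance is below the target. Their Theorem 5 guarantees that the target is reached, but gives no bound on the cost. In their experiments ASK needed no more points than the sequential MSE procedure (SMSE), which samples at a maximizer of the MSE, and usually needed fewer. One might therefore hope to strengthen the theorem to say that ASK is within a constant factor of the best design, or at least of SMSE.

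Earlier work points to a difficulty without settling this question. Sacks et al. (1989) observed that sequentially chosen sites can pile up, and Crary (2012) studied nearly coincident points in IMSE-optimal designs. Zhu and Li (2026) impose a separation constraint on sequential IMSE designs to avoid numerical instability. Yarotsky (2013) proved that a different criterion, expected improvement, can produce clustering under the Gaussian correlation. For general sets of regression vectors, greedy and exchange methods have been analyzed by Chamon and Ribeiro (2017), Madan et al. (2019), and Mussmann (2026). Those results compare errors at a given budget, and in that setting a hard instance may choose its vectors freely. In kriging the vectors are dictated by the correlation function, and every point of the box is a candidate. We know of no earlier proof that sequential IMSE can need an unbounded multiple of the optimal number of points in this setting.

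In this paper we show that it can, and we determine by how much. We use the Gaussian correlation with known parameters and constant noise variance, and consider problems that $n$ points can solve, with $n$ fixed and $\varepsilon\to0$. Such problems necessarily have long correlation lengths. SMSE always solves them with a bounded number of points. For ASK we obtain the following.

- On an interval, ASK adds $O(\log\log(1/\varepsilon))$ points from every initial design. From a particular, nearly equispaced design of five points, it adds at least $\log_2\log(1/\varepsilon)-O(1)$ points to a problem that seven points solve.
- In every dimension, ASK adds $O(\log(1/\varepsilon))$ points. On a square, from a particular clustered design of six points, it adds at least a constant multiple of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ points to a problem that nine points solve.

All points receive the same number of replications, so the same ratios hold for simulation effort.

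Section 2 sets up the model. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes. Four technical lemmas are proved in the appendix.

## 2. Stochastic Kriging and Two Sequential Procedures

Let $\mathscr X=[-1,1]^d$ and let $\mu$ be the uniform probability measure on $\mathscr X$. The target $\varepsilon$ refers to the average IMSE, $\int\mathrm{MSE}\,d\mu$, as in Remark 1 of Wang and Hu (2018).

**Assumption 1.** *The response is $Y=\beta+M$, where $\beta$ is a constant and $M$ is a centered Gaussian field with covariance $\exp(-\theta|s-t|^2)$, with $\theta>0$ known. The simulation noises are i.i.d. $\mathcal N(0,V)$ and independent of $M$, with $V\ge\varepsilon$ known. Every design point, initial or added, receives $\lfloor V/\varepsilon\rfloor+1$ replications.*

Unit process variance is a choice of units, and the number of replications is the one prescribed by ASK. The averaged noise has variance $\sigma^2\in[\varepsilon/2,\varepsilon)$. All results hold both when $\beta$ is known and when it is estimated by generalized least squares.

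A design is a nonempty finite list of points $x_i\in\mathscr X$. Let $\hat y$ be its stochastic kriging predictor, write $\|\cdot\|$ for standard deviation, and put
$$Z(t)=\frac{Y(t)-\hat y(t)}{\sigma},\qquad R=\int\|Z(t)\|^2\,d\mu(t).$$
Let $R(x)$ be the value of $R$ after $x$ is added. ASK adds a minimizer of $R(x)$, and SMSE adds a maximizer of $\|Z(x)\|$. Optimization and integration are exact, and ties are broken arbitrarily. Both procedures stop when $\sigma^2R\le\varepsilon$. Thus they continue while $R>2$ and have stopped once $R\le1$.

We call $(\theta,\varepsilon)$ *$n$-solvable* if some design with at most $n$ points meets the target.

We use several standard facts. Adding $x$ replaces $Z(t)$ by $PZ(t)$, where $P$ projects random variables onto the orthogonal complement of $Z(x)+e$, and $e$ is an independent standard normal variable. The gain is therefore
$$g(x)=R-R(x)=\frac{\int\mathrm{Cov}(Z(t),Z(x))^2\,d\mu(t)}{\|Z(x)\|^2+1}.\tag{1}$$

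Let $H$ be the reproducing kernel Hilbert space of $M$. The covariance of $Z$ is the reproducing kernel for the squared norm
$$B(f)=\sigma^2|f|_H^2+\sum_i f(x_i)^2.\tag{2}$$
When $\beta$ is estimated, constants are adjoined to $H$, and $|f|_H$ means $\inf_c|f-c|_H$; see Wahba (1990). We write $B(f,f')$ for the associated inner product. For every continuous linear functional $L$,
$$\|LZ\|^2=\sup_f\frac{(Lf)^2}{B(f)}.\tag{3}$$
For a polynomial $q=\sum q_\alpha t^\alpha$, put $\tilde q=e^{-\theta|t|^2}q$. Then (Steinwart et al. 2006)
$$|\tilde q|_H^2\le\sum_\alpha\alpha!\,(2\theta)^{-|\alpha|}q_\alpha^2.\tag{4}$$
Dropping either term of (2) in (3) gives
$$\|Z(x_i)\|\le1,\qquad\|\partial^\alpha Z(t)\|^2\le\frac{\|\partial^\alpha M(t)\|^2}{\sigma^2}=\frac{(2\alpha)!\,\theta^{|\alpha|}}{\alpha!\,\sigma^2}\quad(\alpha\ne0).\tag{5}$$

Below, $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ refer to $L^2(\mu)$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $n$, $d$, and the polynomial degree in use. We write $a\asymp b$ for $cb\le a\le Cb$.

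For small $\theta$, kriging is close to polynomial regression (Driscoll and Fornberg 2002, Barthelmé et al. 2023). We need a version of this fact that tolerates nearly coincident points. Suppose that $N(q)=\sum_iq(x_i)^2$ is positive definite on the polynomials of degree at most $m$. For an $N$-orthonormal basis $(q_j)$ of that space, define
$$\Lambda=\sum_j|q_j|_2^2=\int\sup_q\frac{q(t)^2}{N(q)}\,d\mu(t).$$

**Lemma 1.** *If Assumption 1 holds and $\theta\le1$, then*
$$\frac{e^{-2d\theta}\Lambda}{1+C\sigma^2\theta^{-m}\Lambda}\le R\le\Lambda+\frac{C\theta^{m+1}}{\sigma^2}\Big(1+\Lambda\sum_i|x_i|^{2m+2}\Big).$$
*If $d=1$ and the design has exactly $m+1$ points, the last parenthesis can be replaced by $1$.*

*Proof.* Since $|q|_2^2\le\Lambda N(q)$, (4) gives $B(\tilde q)\le(1+C\sigma^2\theta^{-m}\Lambda)N(q)$. The lower bound follows from (3).

For the upper bound, compare $\hat y$ with the polynomial least squares predictor, which is linear and unbiased. Its noise contributes $\Lambda$. It reproduces the degree-$m$ Taylor polynomial of $Y$ at $0$, whose remainder at $t$ has variance at most $C\theta^{m+1}|t|^{2m+2}$. Its weights at $t$ have squared length $\sum_jq_j(t)^2$, so Cauchy–Schwarz gives the bound. In the last case the predictor is a Lagrange interpolant. By the Hermite–Genocchi formula, its error on $M$ has standard deviation at most $C\sup_t\|M^{(m+1)}(t)\|$. □

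## 3. Stopping Times of ASK and SMSE

We first prove bounds that hold in every dimension. They use familiar geometric-decay and determinant arguments; see Santin and Haasdonk (2017) for the near-optimality of noise-free maximum-variance sampling. We then obtain a much smaller bound for ASK on the interval. Throughout this section, Assumption 1 holds, $(\theta,\varepsilon)$ is $n$-solvable, and $\varepsilon$ is below a threshold depending only on $n$ and $d$.

### 3.1. Boxes of Any Dimension

**Lemma 2.** *We have $\theta\le1$ and $\theta^n\le C\sigma^2$. For every design, $Z=T+U$, where $T$ is the Taylor polynomial of $Z$ at $0$ of degree $n-1$, and $\|U\|,\|\partial_jU\|\le C$ on $\mathscr X$.*

*Proof.* Take an $n$-point design that meets the target, and let $\omega(s)=\prod_i(s_1-x_{i1})$. Apply (3) to $s\mapsto e^{-\theta|s-t|^2}\omega(s)$. By (4) and translation invariance, $\mathrm{MSE}(t)\ge c\min(1,\theta)^n\omega(t)^2$. Since $\omega$ is monic, $|\omega|_2\ge c$. Hence $\varepsilon\ge c\min(1,\theta)^n$, which proves the first claim. The second follows from (5) and Taylor's theorem. □

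Expand $T$ in an $L^2(\mu)$-orthonormal polynomial basis of size $p$. Let $\Gamma$ be the covariance matrix of its coefficients, and put $A=I+\Gamma$. Lemma 2 gives
$$\big|\sqrt R-\sqrt{\operatorname{tr}\Gamma}\big|\le C.\tag{6}$$

**Lemma 3.** *Let $R\ge1$.*

(a) *If $\|Z(x)\|^2\ge R$, then $g(x)\ge cR$. In particular, the next step of ASK or SMSE gains at least $cR$.*

(b) *If $A'$ is the value of $A$ after $x$ is added, then $\det A\ge c\|Z(x)\|^2\det A'$.*

*Proof.* (a) By Lemma 2 and (6), $\|Z(t)-Z(x)\|\le C\sqrt R\,|t-x|$. Thus $\mathrm{Cov}(Z(t),Z(x))\ge\|Z(x)\|^2/2$ when $|t-x|\le c$, and (1) gives the bound. The SMSE point satisfies the hypothesis, and ASK gains at least as much.

(b) Let $b$ be the vector of basis polynomials evaluated at $x$, so that $1\le|b|\le C$. Then $b^\top Ab=|b|^2+\|T(x)\|^2\ge c\|Z(x)\|^2$. Also $b^\top A'b\le C$, because $\|PZ(x)\|\le1$. Since $A\succeq A'$, we have $\det A/\det A'\ge b^\top Ab/b^\top A'b$. □

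**Theorem 1.** *Let Assumption 1 hold, and let $(\theta,\varepsilon)$ be $n$-solvable with $\varepsilon\le\varepsilon_0(n,d)$. From any initial design, SMSE adds at most $C(n,d)$ points, and ASK adds at most $C(n,d)\log(1/\varepsilon)$ points.*

*Proof.* Predicting by a single sample mean shows that initially $R\le C/\varepsilon$. The bound for ASK follows from Lemma 3(a).

For SMSE, let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $A$, and set $\lambda_{p+1}=1$. While $R\ge1$, the chosen point has $\|Z(x)\|^2\ge R\ge c\lambda_1$. By Lemma 3(b), the new eigenvalues satisfy $\prod_j\lambda_j'\le C\prod_j\lambda_{j+1}$. The update has rank one, so $\lambda_j'\ge\lambda_{j+1}$ for every $j$. It follows that $\lambda_j'\le C\lambda_{j+1}$ for every $j$. After $p$ steps we therefore have $R\le C$, and Lemma 3(a) completes the proof. □

### 3.2. The Interval

ASK may select a point whose MSE is far below the average. On the interval there is a limit to this behavior. If the MSE at $x$ is very small, a suitably displaced point carries essentially all the useful information in $Z(x)$ with relatively less noise.

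**Lemma 4.** *Let $d=1$. If $R\ge R_0(n)$, the point $x$ selected by ASK satisfies $\|Z(x)\|^2\ge cR^{1/(16n^2+4)}$.*

*Proof.* See Section A.1. □

**Theorem 2.** *Under the conditions of Theorem 1 with $d=1$, ASK adds at most $C(n)\log\log(1/\varepsilon)$ points from any initial design.*

*Proof.* Let $\Psi=\log\det A$, and enlarge $R_0$ if necessary. While $R\ge R_0$, (6) gives $1\le\Psi\le C\log R$. By Lemmas 3(b) and 4, each such step reduces $\Psi$ by at least $c\log R$, hence by a fixed fraction of $\Psi$. Initially $\Psi\le C\log(1/\varepsilon)$, so $R<R_0$ after at most $C\log\log(1/\varepsilon)$ steps. Lemma 3(a) bounds the number of remaining steps by a constant. □

## 4. Worst-Case Examples

In both examples, the observation that best removes the largest error component lies close to existing design points. Using it requires differencing noisy outputs. The resulting error matters little at the current step, but becomes the largest component a few steps later.

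We let the selection rule run without stopping. Since $R$ is nonincreasing, it suffices to show that $R>2$ after the stated number of steps.

### 4.1. An Example on the Interval

Let $W(t)=t(1-t^2)(t^2-\gamma^2)$, where $\gamma\in(0,1)$ satisfies
$$\frac{|tW|_2^2}{|W|_2^2}=\gamma.\tag{7}$$
The left side is continuous in $\gamma\in[0,1]$ and takes values in $(0,1)$, so a solution exists. One solution is $\gamma\approx0.529$. We take
$$\theta=\varepsilon^{2/13},\qquad\text{initial design }\{-1,-\gamma,0,\gamma,1\}.\tag{8}$$
Put $\delta=\sigma^2\theta^{-6}$. Both $\delta$ and $\theta^7/\sigma^2$ are of order $\theta^{1/2}$.

The polynomials of degree at most six that vanish on the initial design form the plane $E=\operatorname{span}(W,tW)$. Let $\varphi_1=Wl_1$, $\varphi_2=Wl_2$ be an orthonormal basis of $E$. For a design containing the initial one, write
$$Z=\xi\varphi_1+\eta\varphi_2+Z^\perp,\qquad\xi=\langle Z,\varphi_1\rangle,\quad\eta=\langle Z,\varphi_2\rangle.$$
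Then
$$\sup_t\|Z^\perp(t)\|\le C.\tag{9}$$
Indeed, by (5), $Z$ differs from its degree-six Taylor polynomial by a field of bounded standard deviation. The component of that polynomial orthogonal to $E$ is a fixed linear function of its values at the five initial points. Those values have bounded standard deviation, again by (5).

**Lemma 5.** *In the setting (8), let $b$ be a zero of $W$ and let $K\ge1$. Suppose that*
$$|l_2(b)|\le Kh,\qquad B(\tilde\varphi_1)\le Kh^3,\qquad B(\tilde\varphi_2)\le Kh^2,\qquad\|\eta\|\le K/h.$$
*If $h$ and $\varepsilon$ are small enough, the next ASK point $x$ satisfies $|x-b|\asymp\sqrt h$. The thresholds and constants depend only on $K$.*

*Proof.* See Section A.2. □

**Lemma 6.** *In the setting (8) with $\varepsilon$ small, the first two points added by ASK satisfy $|y_1|\asymp\theta^{1/8}$ and $1-|y_2|\asymp\theta^{1/12}$.*

*Proof.* See Section A.3. □

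By (7), $W(t)(t-a)$ is orthogonal to $W(t)(\gamma+at)$. A point near $a$ is therefore followed by a point near $-\gamma/a$. This map is an involution, as in the zigzag of steepest descent (Akaike 1959), and it exchanges the two design points $1$ and $-\gamma$.

**Theorem 3.** *Let Assumption 1 hold with $d=1$ and the choices (8). For all small $\varepsilon$, the problem is $7$-solvable, and ASK adds at least $\log_2\log(1/\varepsilon)-C$ points.*

*Proof.* At the seven zeros of the Chebyshev polynomial $T_7$, discrete orthogonality gives $\Lambda=\frac17(1+2\sum_{j=1}^6|T_j|_2^2)$. This is less than $1$, because $|T_j|_2^2<1/2$. Lemma 1 with $m=6$ gives $R<1$ for small $\varepsilon$, so the problem is $7$-solvable.

Let $y_1,y_2,\dots$ be the points added by ASK. By reflection, we may assume that $y_2$ is near $1$. Put $b_1=0$, $b_j=1$ for even $j$, and $b_j=-\gamma$ for odd $j\ge3$. Let $h_j=|y_j-b_j|$. By Lemma 6, there is a constant $K_0\ge1$ such that
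$$\delta+\sum_{i<j}h_i^2\le K_0h_j^3\tag{10}$$
holds for $j=2$.

Suppose that (10) holds for some $j\ge2$, and that $h_j\le h_*$ for a small constant $h_*$. For the design ending with $y_j$, take $l_1\propto t-y_j$ and $l_2\propto\gamma+y_jt$. We check the hypotheses of Lemma 5.

- Since $b_jb_{j+1}=-\gamma$, we have $|l_2(b_{j+1})|\le Ch_j$.
- Since $|W(y_i)|\le Ch_i$ and $\varphi_1(y_j)=0$, (4) and (10) give $B(\tilde\varphi_1)\le Ch_j^3$ and $B(\tilde\varphi_2)\le Ch_j^2$.
- Since $Z(y_j)=\eta\varphi_2(y_j)+Z^\perp(y_j)$ and $|\varphi_2(y_j)|\asymp h_j$, (5) and (9) give $\|\eta\|\le C/h_j$.

Hence $h_{j+1}\asymp\sqrt{h_j}$, with constants independent of $j$. For small $h_*$,
$$\delta+\sum_{i\le j}h_i^2\le2h_j^2\le h_{j+1}^3,$$
so (10) persists. Moreover, (3) gives $R\ge\|\xi\|^2\ge ch_j^{-3}>2$.

Up to and including the first index with $h_j>h_*$, we thus have
$$\log(1/h_j)=2^{2-j}\log(1/h_2)+O(1).$$
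Since $h_2\asymp\varepsilon^{1/78}$, that index is at least $\log_2\log(1/\varepsilon)-C$. □

### 4.2. An Example on the Square

Let $d=2$, $\theta=\varepsilon^{2/5}$, and $\lambda=\log^2(1/\varepsilon)$. Both $\sigma^2\theta^{-2}$ and $\theta^3/\sigma^2$ are of order $\varepsilon^{1/5}$.

For a design clustered at the origin, the dominant error lies in the three quadratic coefficients. A distant point $x$ measures them essentially along the rank-one matrix $xx^\top$. We arrange that the best direction to measure always has a small nonzero determinant. ASK can obtain such a direction only by staying near the cluster.

Let $\phi(x)\in\mathbb R^3$ list an $L^2(\mu)$-orthonormal basis of the homogeneous quadratics. Associate a symmetric $2\times2$ matrix $[u]$ linearly with each $u\in\mathbb R^3$ by requiring $[\phi(x)]=xx^\top$. Put
$$z_1=\big((56/405)^{1/4},\,0\big),\qquad z_2,z_3=\big((5/162)^{1/4},\,\pm10^{-1/4}\big).$$
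Summation over these three points reproduces the quartic moments $1/5,0,1/9,0,1/5$ of $\mu$. Thus $\sum_i\phi(z_i)\phi(z_i)^\top=I$, and the $\phi(z_i)$ are orthonormal.

Define a skew-symmetric map by $\Omega\phi(z_1)=\phi(z_2)+\phi(z_3)$ and $\Omega\phi(z_2)=\Omega\phi(z_3)=-\phi(z_1)$. The vectors $U_i=e^{\Omega/\lambda}\phi(z_i)$ are orthonormal. The identity $\det[\sum_ic_i\phi(z_i)]=\sum_{i<j}c_ic_j\det(z_i,z_j)^2$ gives
$$U_i=\phi(z_i)+O(1/\lambda),\qquad|\det[U_i]|\asymp1/\lambda.\tag{11}$$
Indices of $z_i$ and $U_i$ are read modulo $3$.

For a noncollinear design, define the information matrix $S$ of the quadratic coefficients by
$$Q^\top SQ=\min_{l\text{ affine}}\sum_i\big(l(x_i)+Q^\top\phi(x_i)\big)^2.$$
Let $w(x)$ be the shortest vector satisfying $\sum_iw_i=1$ and $\sum_iw_ix_i=x$. By the least squares updating formula, adding $x$ changes $S$ to $S+\psi(x)\psi(x)^\top$, where
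$$\psi(x)=\frac{\phi(x)-\sum_iw_i(x)\phi(x_i)}{\sqrt{\kappa(x)}},\qquad\kappa(x)=1+|w(x)|^2.$$

Call $x_0=0,x_1,\dots,x_k$ a *spiral* if each $x_j$ with $j\ge1$ makes an angle at most $\lambda^{-1/2}$ with the line $\mathbb Rz_j$, and
$$\lambda/C_0\le|x_j|/|x_{j-1}|\le C_0\lambda\qquad(j\ge2).$$
Here $C_0\ge1$ is an absolute constant fixed in the proof of the next lemma.

**Lemma 7.** *Let the design be a spiral with $k\ge2$ and $\rho=|x_k|\le1$. Let $v$ be a unit vector with $|v-U_{k+1}|\le\lambda^{-5/4}$, and fix $c_1>0$. For large $\lambda$, the following hold with constants independent of $k$ and $c_1$.*

(a) *$\kappa\le C\lambda^2/\rho^2$ on $\mathscr X$.*

(b) *Some $x\in\mathbb R^2$ extends the spiral and has $\psi(x)$ parallel to $v$, with $|\psi(x)|\asymp\rho^2$.*

(c) *If $\psi(x)$ is parallel to $v$ and $|\psi(x)|\ge c_1\rho^2$, then $x$ extends the spiral and $|\psi(x)|\asymp\rho^2$.*

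*Proof.* See Section A.4. □

**Theorem 4.** *Let Assumption 1 hold with $d=2$ and $\theta=\varepsilon^{2/5}$. For all small $\varepsilon$, the problem is $9$-solvable. There is an initial design of six points, clustered at the origin and depending on $\varepsilon$, from which ASK adds at least $c\log(1/\varepsilon)/\log\log(1/\varepsilon)$ points.*

*Proof.* Tensor interpolation on $\{-1,0,1\}^2$ has average noise variance $(4/5)^2\sigma^2$, and quadratic least squares does no worse. Thus $\Lambda\le16/25$, and Lemma 1 with $m=2$ proves $9$-solvability.

*Step 1: The initial design and the induction.* For $j\ge3$, let $\psi_j$ be $\psi(x_j)$ computed from $x_0,\dots,x_{j-1}$. Take $x_0=0$, and take $x_1,x_2$ along $z_1,z_2$ with lengths $\varepsilon^{1/25}$ and $\lambda\varepsilon^{1/25}$. By Lemma 7(b), choose $x_3,x_4,x_5$ so that $\psi_j$ is parallel to $U_j$.

Our induction hypothesis is that $x_0,\dots,x_k$ is a spiral, that $|\psi_j|\asymp|x_{j-1}|^2$, and that unit vectors $u_j$ parallel to $\psi_j$ satisfy
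$$|u_i^\top u_j|\le C_1\lambda^{-2}\quad(0<|i-j|\le2),\qquad|u_j-U_j|\le C_2\,j\lambda^{-2},\tag{12}$$
for $3\le i,j\le k$. It holds for $k=5$. We show that ASK preserves it as long as $\rho=|x_k|\le\varepsilon^{1/50}$. In this range $k\le\sqrt\lambda$ and $\rho\ge\varepsilon^{1/25}$, and all error terms below are uniform in $k$.

We have $S=\sum_{j=3}^k\psi_j\psi_j^\top$. Its last three directions are nearly orthonormal, and the weights $|\psi_j|^2$ grow by factors of order $\lambda^4$. Its eigenvalues therefore satisfy
$$m_i\asymp\rho^4\lambda^{-4i},\qquad i=1,2,3.$$
Let $v$ be a unit eigenvector for $m_3$. From $v^\top Sv=m_3$ we get
$$|v^\top u_k|+|v^\top u_{k-1}|\le C\lambda^{-2}.\tag{13}$$
By (12), with a suitable sign, $v$ is within $O(\lambda^{-3/2})$ of $U_{k-2}=U_{k+1}$.

*Step 2: Reduction to the quadratic coefficients.* For $x\in\mathscr X$, put $J(x)=\operatorname{tr}(S+\psi(x)\psi(x)^\top)^{-1}$, so that $J(x)\le C\lambda^{12}\rho^{-4}$. Let $q_j=l_j+Q_j^\top\phi$, with $l_j$ affine, be an $N$-orthonormal basis for the design enlarged by $x$. Then $\Lambda(x)=\sum_j|q_j|_2^2$ and $J(x)=\sum_j|Q_j|^2$.

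We have $|Q_j|\le m_3^{-1/2}\le C\lambda^6\rho^{-2}$, and so $\sum_{i\le k}l_j(x_i)^2\le C\lambda^{12}$. Since $l_j(t)=\sum_iw_i(t)l_j(x_i)$, Lemma 7(a) gives $|l_j|_2\le C\lambda^7/\rho$. Hence
$$|\Lambda(x)-J(x)|\le C\lambda^{14}\rho^{-3}=o(\rho^{-4}).$$
Also $\theta\Lambda(x)+\varepsilon^{1/5}\Lambda(x)^2=o(\rho^{-4})$, because $\varepsilon^{1/5}\rho^{-4}\le\varepsilon^{1/25}$. Lemma 1 now yields
$$\begin{aligned}R(x)&\ge J(x)-o(\rho^{-4})&&\text{for all }x\in\mathscr X,\\ R(x)&\le J(x)+o(\rho^{-4})&&\text{if }|x|\le C_0\lambda\rho.\end{aligned}\tag{14}$$

*Step 3: The point selected by ASK.* Let $p_1,p_2,p_3$ be the coordinates of $\psi(x)$ in the eigenbasis of $S$. The Sherman–Morrison formula gives
$$J(x)-\frac1{m_1}-\frac1{m_2}=\frac{1+\sum_{i=1}^2(1-m_3/m_i)\,p_i^2/m_i}{m_3+\sum_{i=1}^3(m_3/m_i)\,p_i^2}\ge\frac{1+(p_1^2+p_2^2)/(2m_1)}{m_3+|\psi(x)|^2}.\tag{15}$$
At the point supplied by Lemma 7(b), $p_1=p_2=0$, and the left side is at most $C\rho^{-4}$. By (14), it is also at most $C\rho^{-4}$ at the ASK point $x_{k+1}$. Then (15) forces
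$$|\psi_{k+1}|^2\ge c\rho^4,\qquad\frac{p_1^2+p_2^2}{|\psi_{k+1}|^2}\le Cm_1\rho^{-4}\le C\lambda^{-4}.$$
Thus we can take $u_{k+1}=v+O(\lambda^{-2})$. By Lemma 7(c), $x_{k+1}$ extends the spiral and $|\psi_{k+1}|\asymp\rho^2$.

By (13), the first part of (12) holds for $k+1$. The constant obtained depends only on $C_0$, and we take it as $C_1$. Both $u_{k+1}$ and $u_{k-2}$ are then within $CC_1\lambda^{-2}$ of the same unit normal to $u_k$ and $u_{k-1}$. This gives the second part of (12) when $C_2$ is a large multiple of $C_1$.

*Step 4: Counting.* Throughout the induction, (14) and (15) give $R\ge1/m_2-o(\rho^{-4})>2$. Since $|x_k|\le\varepsilon^{1/25}(C_0\lambda)^k$, the induction applies to all $k\le\log(1/\varepsilon)/(50\log(C_0\lambda))$. □

**Corollary 1.** *Under Assumption 1, let $N_d(n,\varepsilon)$ be the largest number of points that ASK adds, over all initial designs and all $\theta$ for which $(\theta,\varepsilon)$ is $n$-solvable. For fixed $n$ and small $\varepsilon$,*
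$$N_1(n,\varepsilon)\asymp\log\log(1/\varepsilon)\qquad(n\ge7),$$
$$\frac{c\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\le N_2(n,\varepsilon)\le C\log(1/\varepsilon)\qquad(n\ge9).$$
*The corresponding quantities for SMSE are bounded independently of $\varepsilon$.*

*Proof.* Combine Theorems 1–4. □

## 5. Conclusion

The termination guarantee for ASK cannot be improved to a bound that depends only on the size of the best design. This is so even for the Gaussian correlation on an interval, with known parameters and a nearly equispaced initial design. For problems solvable with a fixed number of points, the unavoidable dependence on the target is doubly logarithmic on the interval. On the square, when arbitrary initial designs are allowed, it is logarithmic up to a doubly logarithmic factor. SMSE has no such dependence.

These results are asymptotic and concern the worst case, so they do not conflict with the experiments of Wang and Hu (2018). Both examples let $\theta$ decrease with $\varepsilon$, and the example on the square does not start from the space-filling design that those authors prescribe. It remains open whether that example can be started from a space-filling design, whether its $\log\log$ factor can be removed, and what the corresponding orders are with gradient estimators.

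## Appendix

### A.1. Proof of Lemma 4

*Difference quotients.* For complex $z$ with $|\operatorname{Im}z|\le1$, put $\Delta_zf(t)=(f(t)-f(z))/(t-z)$. We claim that
$$|\Delta_zf|_H\le C|f|_H.\tag{16}$$
Since $\Delta_z$ annihilates constants, we may assume $f(t)=\int\hat f(\omega)e^{i\omega t}d\omega$. The $H$-norm is a multiple of the $L^2$ norm of $F(\omega)=|\hat f(\omega)|e^{\omega^2/(8\theta)}$. For $\omega>0$, the transform of $\Delta_zf$ is $i\int_0^\infty\hat f(\omega+y)e^{iyz}dy$. After multiplication by $e^{\omega^2/(8\theta)}$, its modulus is at most $\int_0^\infty F(\omega+y)e^{y-y^2/(8\theta)}dy$. Negative $\omega$ is symmetric. Young's inequality and $\theta\le1$ prove (16).

*Choice of scale.* Let $\zeta_j=Z^{(j)}(x)/j!$ and $a_j=\|\zeta_j\|$. By (5), $a_j^2\le(4\theta)^j/(j!\,\sigma^2)$ for $j\ge1$, so Lemma 2 gives $\sum_{j\ge n}2^ja_j\le C$. Equivalence of norms on polynomials then gives $\max_{j<n}a_j\asymp\sqrt R$ for large $R$.

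Put $G=R^{1/(8n^2+2)}$. The index $j<n$ that maximizes $a_jr^j$ changes at most $n-1$ times as $r$ increases. Hence a single index $\nu$ is a maximizer throughout one of the $n$ intervals $[G^{-4i-4},G^{-4i}]$, $0\le i<n$. Write that interval as $[\rho G^{-2},\rho G^2]$. On it, $a_\nu r^\nu\ge c\sqrt R\,G^{-4n^2}=cG$. Consequently
$$1+\sum_{j\ne\nu}a_jr^j\le\frac CG\,a_\nu r^\nu\qquad(\rho/G\le r\le\rho G).\tag{17}$$

Define $u=\mathrm{Cov}(Z(\cdot),\zeta_0)/a_0$ and $v=\mathrm{Cov}(Z(\cdot),\zeta_\nu)/a_\nu$. Then $B(u)=B(v)=1$, and
$$B(f,u)=\frac{f(x)}{a_0},\qquad B(f,v)=\frac{f^{(\nu)}(x)}{\nu!\,a_\nu}.\tag{18}$$
Choose $x'=x\pm\rho$ in $\mathscr X$. By (17), the unit vector along $Z(x')+e$ is within $C/G$ of $\pm\zeta_\nu/a_\nu$. Thus (1) gives
$$g(x')\ge|v|_2^2-CR/G,\qquad|u|_2^2=g(x)(1+a_0^{-2}).\tag{19}$$

*Comparison of $u$ and $v$.* Both functions are entire. By (3), their $j$th Taylor coefficients at $x$ are at most $a_j$ in modulus, and the $\nu$th coefficient of $v$ equals $a_\nu$. By (17), on the annulus $\rho/G\le r=|z-x|\le\rho G$,
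$$|u|,|v|\le2a_\nu r^\nu,\qquad|v|\ge a_\nu r^\nu/2.$$
So $|u/v|\le4$ there. Write its Laurent series as $c_0+h_-+h_+$, where $h_-$ and $h_+$ collect the negative and positive powers of $z-x$. The coefficients are real. Cauchy's estimates give $|c_0|\le4$ and
$$|h_+|\le8/G\ \text{ for }|z-x|\le\rho,\qquad|h_-|\le8/G\ \text{ for }|z-x|\ge\rho.\tag{20}$$

Let $u_-=vh_-$. For $|t-x|>\rho/G$, Cauchy's formula gives
$$u_-(t)=\frac1{2\pi i}\oint_{|z-x|=\rho/G}\frac{u(z)}{v(z)}\,\Delta_zv(t)\,dz,$$
because the integral of $u(z)/(t-z)$ vanishes. By (16), $u_-$ extends to an element of $H$ with $\sigma|u_-|_H\le C/G$. The function $u_+=u-c_0v-u_-$ equals $vh_+$ on the disc $|z-x|<\rho G$, and so vanishes at $x$.

Split $B=B_{\rm in}+B_{\rm out}$, where $B_{\rm in}(f)$ sums $f(x_i)^2$ over $|x_i-x|\le\rho$. By (20) and the bound on $|u_-|_H$, both $B_{\rm in}(u_+)$ and $B_{\rm out}(u_-)$ are at most $C/G^2$. Since $u_-+u_+=u-c_0v$, both $B_{\rm in}(u_-)$ and $B_{\rm out}(u_+)$ are at most $C$. Hence $|B(u_-,u_+)|\le C/G$.

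By (18), $B(u,u_+)=0$. By (18), (20), and Cauchy's estimate on $|z-x|=\rho$, we have $|B(v,u_\pm)|\le C/G$. Taking inner products of $u=c_0v+u_-+u_+$ with $u_+$ and with $v$ now gives
$$B(u_+)\le C/G,\qquad|c_0|\le1+C/G.$$

By (3), $|f|_2^2\le R\,B(f)$ for every $f$. Thus $|v|_2\le\sqrt R$ and $|u_+|_2\le C\sqrt{R/G}$. Outside the disc $|t-x|\le\rho$ we have $|u_-|\le8|v|/G$. Inside it, the maximum principle gives $|u_-|\le16a_\nu\rho^\nu/G\le C\sqrt R/G$. Altogether,
$$|u|_2^2\le|v|_2^2+CR/\sqrt G.$$
Since $g(x)\ge g(x')$, (19) implies $g(x)/a_0^2\le CR/\sqrt G$. Lemma 3(a) gives $g(x)\ge cR$, so $a_0^2\ge c\sqrt G$. □

### A.2. Proof of Lemma 5

The pair $(l_1,l_2)$ is an orthogonal transform of $(1,t/\sqrt\gamma)/|W|_2$. Its coefficients are therefore bounded, and $|l_1l_2'-l_2l_1'|$ is a fixed positive number. As $|l_2(b)|\le Kh$, we get $|l_1(b)|\asymp1$ and $|l_2'|\asymp1$.

Testing (3) with $\tilde\varphi_1$ gives $\|\xi\|\ge ch^{-3/2}$. Write $\eta=\alpha\xi+\eta_0$, with $\eta_0$ uncorrelated with $\xi$. Then $|\alpha|\le\|\eta\|/\|\xi\|\le C\sqrt h$. Put $s=\|\eta_0\|\le K/h$. Since $\langle\tilde\varphi_2,\varphi_2-\alpha\varphi_1\rangle=1+O(\theta)$, (3) also gives $s\ge c/h$.

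For every candidate $x$, the identity $P(Z(x)+e)=0$ and (9) give
$$R(x)=\|P\xi\|^2+\|P\eta\|^2+O(1),\qquad\|\varphi_1(x)P\xi+\varphi_2(x)P\eta\|\le C.\tag{21}$$

First take a candidate at distance $\sqrt h$ from $b$. There $|\varphi_1|\asymp\sqrt h$ and $|\varphi_2|\le Ch$. By (21), $\|P\xi\|\le C/\sqrt h$, and so $\|P\eta\|\le s+C$. The ASK point $x$ does at least as well, so
$$R(x)\le s^2+C/h.\tag{22}$$

From now on, $P$ refers to the ASK point. By (22), $\|P\xi\|\le C/h\le C\sqrt h\,\|\xi\|$. The squared correlation of $Z(x)+e$ with $\xi$ is thus at least $1-Ch$, and its squared correlation with $\eta_0$ is at most $Ch$. Hence
$$\|P\eta\|^2\ge s^2(1-Ch)-2s|\alpha|\,\|P\xi\|\ge s^2-C/h-C\|P\xi\|/\sqrt h.$$
With (21) and (22), this gives $\|P\xi\|^2\le C/h+C\|P\xi\|/\sqrt h$. Therefore $\|P\xi\|\le C/\sqrt h$ and $\|P\eta\|\ge c/h$.

For the enlarged design, (3) gives $\|P\xi\|^2\ge c/(Kh^3+\varphi_1(x)^2)$. It follows that $|\varphi_1(x)|\ge c\sqrt h$, and so $|x-b|\ge c\sqrt h$. Finally, (21) gives
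$$|\varphi_2(x)|\le Ch\big(1+|\varphi_1(x)|/\sqrt h\big)\le C\sqrt h\,|\varphi_1(x)|.$$
Dividing by $|W(x)|\ne0$ yields $|l_2(x)|\le C\sqrt h$, and so $|x-b|\le C\sqrt h$. □

### A.3. Proof of Lemma 6

*The first point.* Take $\varphi_1\propto W$, $\varphi_2\propto tW$, $b=0$, and $h=\theta^{1/4}$. By (4), $B(\tilde\varphi_1)\le C\theta^{3/2}\le Ch^3$ and $B(\tilde\varphi_2)\le C\delta\le Ch^2$.

By (5), $Z$ differs from its degree-five Taylor polynomial by a field of standard deviation at most $C\theta^3/\sigma\le C/h$. That polynomial is a multiple of $W$ plus its interpolant at the five initial points. Since $W$ is orthogonal to $\varphi_2$, we get $\|\eta\|\le C/h$. Lemma 5 now gives $|y_1|\asymp\theta^{1/8}$.

*The second point.* Put $a=y_1$ and $h=|a|$, so that $\delta\asymp h^4$. Repeating a design point leaves $R(x)\ge c/\delta\ge ch^{-4}$, by (3) applied to $\tilde q$ with $q=W(t)(t-a)$.

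For any other $x$, let $L=(L_z)$ be the vector of Lagrange polynomials of the five initial points. The Lagrange polynomials of the seven points are
$$\ell_a=\frac{W(t)(t-x)}{W(a)(a-x)},\qquad\ell_x=\frac{W(t)(t-a)}{W(x)(x-a)},\qquad L_z-L_z(a)\ell_a-L_z(x)\ell_x.$$
They form an $N$-orthonormal basis. Therefore $\Lambda(x)\ge|\ell_a|_2^2+|\ell_x|_2^2$, and
$$\begin{aligned}\Lambda(x)={}&(1+|L(a)|^2)\,|\ell_a|_2^2+(1+|L(x)|^2)\,|\ell_x|_2^2\\&+2L(a)^\top L(x)\,\langle\ell_a,\ell_x\rangle+O(1+|\ell_a|_2+|\ell_x|_2).\end{aligned}$$
By (7),
$$|\ell_a|_2^2=\frac{|W|_2^2\,(\gamma+x^2)}{W(a)^2(x-a)^2},\qquad|\ell_x|_2^2=\frac{|W|_2^2\,(\gamma+a^2)}{W(x)^2(x-a)^2}.$$

The candidate $x'=1-h^{2/3}$ has $\Lambda(x')\le Ch^{-2}$. By Lemma 1, the ASK point $y_2$ is therefore not a repetition, and it too has $\Lambda\le Ch^{-2}$. At both points, Lemma 1 gives $R(x)=\Lambda(x)+O(1)$, and the formulas above give $|x|\ge c$ and $|\ell_x|_2\le C/h$.

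Moreover, $L(a)^\top L(x)=L_0(x)+O(h)$ and $L_0(x)=-W(x)/(\gamma^2x)$, so the cross term is $O(1/h)$. At both points, then,
$$R(x)=D\,(1+\gamma/x^2)+\frac{k(x)}{W(x)^2}+O(1/h),$$
where $D\asymp h^{-2}$ does not depend on $x$, and $k(x)\asymp1$. The inequality $R(y_2)\le R(x')$ now gives
$$h^{-2}(1-|y_2|)+W(y_2)^{-2}\le Ch^{-4/3}.$$
Since $|W(y_2)|\le C(1-|y_2|)$, we conclude that $1-|y_2|\asymp h^{2/3}\asymp\theta^{1/12}$. □

### A.4. Proof of Lemma 7

The unit vectors $E_1=x_k/|x_k|$ and $E_2=x_{k-1}/|x_{k-1}|$ form a uniformly well-conditioned basis. Write $x=sE_1+tE_2$. Using weights supported on $x_0,x_{k-1},x_k$ gives
$$\kappa(x)\le C\big(1+s^2/\rho^2+\lambda^2t^2/\rho^2\big),\tag{23}$$
which proves (a).

Taking the two coordinates of $\sum_iw_ix_i=x$, and using the geometric growth of $|x_i|$, gives
$$|t|\le C\sqrt\kappa\,\rho/\lambda,\qquad w_k\rho=s+O(\sqrt\kappa\,\rho/\lambda^2).\tag{24}$$
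The terms $w_i\phi(x_i)$ with $i<k$ sum to $O(\sqrt\kappa\,\rho^2/\lambda^2)$. Hence
$$\psi(x)=\frac{F(x)}{\sqrt{\kappa(x)}}+O(\rho^2/\lambda^2),\qquad F(x)=\phi(x)-s\rho\,\phi(E_1).\tag{25}$$

For $u\in\mathbb R^3$, write $[u]=\sum_{i,j}u_{ij}E_iE_j^\top$. For $F(x)$, the entries with indices $11,12,22$ are $s^2-\rho s$, $st$, and $t^2$.

Let $u$ be a unit vector within $2\lambda^{-5/4}$ of $U_{k+1}$. The $z_i$ are pairwise linearly independent, so (11) gives $|u_{12}|\asymp1$, $u_{22}\asymp1$, and $|\Delta|\asymp1/\lambda$, where $\Delta=u_{11}u_{22}-u_{12}^2$. The vector $F(x)$ is a nonzero multiple of $u$ exactly when $s/t=u_{12}/u_{22}$ and $(s-\rho)/t=u_{11}/u_{12}$. The unique solution is
$$x(u)=-\frac{\rho\,u_{12}}{\Delta}\,(u_{12}E_1+u_{22}E_2),$$
and the multiple is $t^2/u_{22}>0$.

By (11), $x(u)$ makes an angle $O(1/\lambda)$ with $\mathbb Rz_{k+1}$, and $|x(u)|\asymp|t|\asymp\lambda\rho$. The constants here do not involve $C_0$, so we can fix $C_0$ such that $x(u)$ always extends the spiral. By (23) and (24), $\kappa(x(u))\asymp\lambda^4$. Thus (25) gives
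$$|\psi(x(u))|\asymp\rho^2,\qquad\Phi(u):=\frac{\psi(x(u))}{|\psi(x(u))|}=u+O(\lambda^{-2}).$$

For (b), consider the continuous map that sends $u$ to the normalization of $u+v-\Phi(u)$. It maps a spherical cap of radius $C\lambda^{-2}$ about $v$ into itself, so Brouwer's theorem provides a fixed point. At that point, $v-\Phi(u)$ is parallel to $u$. It is also orthogonal to $v+\Phi(u)$, which is close to $2u$. Hence $\Phi(u)=v$.

For (c), (25) shows that $F(x)$ is a nonzero multiple of a unit vector $u$ with $|u-v|\le C/(c_1\lambda^2)$. For large $\lambda$, this $u$ is within $2\lambda^{-5/4}$ of $U_{k+1}$. Hence $x=x(u)$, and the claims follow. □

## References

Akaike H (1959) On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11:1–16.

Ankenman B, Nelson BL, Staum J (2010) Stochastic kriging for simulation metamodeling. *Oper. Res.* 58(2):371–382.

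Barthelmé S, Amblard PO, Tremblay N, Usevich K (2023) Gaussian process regression in the flat limit. *Ann. Statist.* 51(6):2471–2505.

Chamon LFO, Ribeiro A (2017) Approximate supermodularity bounds for experimental design. *Adv. Neural Inform. Processing Systems* 30.

Crary SB (2012) New research directions in computer experiments: ε-clustered designs. *Proc. Joint Statistical Meetings*.

Driscoll TA, Fornberg B (2002) Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43:413–422.

Madan V, Singh M, Tantipongpipat U, Xie W (2019) Combinatorial algorithms for optimal design. *Proc. 32nd Conf. Learning Theory*.

Mussmann S (2026) The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.

Sacks J, Welch WJ, Mitchell TJ, Wynn HP (1989) Design and analysis of computer experiments. *Statist. Sci.* 4(4):409–423.

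Santin G, Haasdonk B (2017) Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. *Dolomites Res. Notes Approx.* 10:68–78.

Steinwart I, Hush D, Scovel C (2006) An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52(10):4635–4643.

Wahba G (1990) *Spline Models for Observational Data* (SIAM, Philadelphia).

Wang B, Hu J (2018) Some monotonicity results for stochastic kriging metamodels in sequential settings. *INFORMS J. Comput.* 30(2):278–294.

Yarotsky D (2013) Examples of inconsistency in optimization by expected improvement. *J. Global Optim.* 56:1773–1790.

Zhu H, Li C (2026) Fast and provably accurate sequential designs using Hilbert space Gaussian processes. arXiv:2604.20414.
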